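# Order-Optimality of Discrete Hit-and-Run for Lipschitz Convex Functions on Integer Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function of $n$ integer variables through an oracle that cannot be called at fractional points. Suppose each variable takes $L$ consecutive values and the function is 1-Lipschitz in the $l_1$ norm. We prove that the smallest error that a randomized algorithm can guarantee with probability $1/2$ using $q$ evaluations is of order $nD$, where $D=\min\{\sqrt L,\sqrt{n/\log q}\}$. This holds whenever $q$ exceeds a fixed polynomial in $n$ and $L$, and $D$ exceeds an absolute constant. The Discrete Hit-and-Run (DHR) chain of Baumert et al., run at temperature $2D$, attains this order from every starting point. We prove a corresponding result for sampling. At every temperature $1\le T\le L$, DHR mixes to the Boltzmann distribution in $\mathrm{poly}(n,L)\exp(2n/T^2)$ steps, while every black-box sampler needs $\exp(\Omega(n/T^2))$ evaluations in the worst case.

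## 1 Introduction

Let $H\subset Z^n$ be a hyper-rectangle with at most $L$ points along each side, and let $f$ be an objective function that can be evaluated only at points of $H$. We consider two problems. The first is to find a point whose *error* $f(x)-\min_H f$ is small. The second is to sample from the Boltzmann distribution, which is proportional to $\exp(-f(x)/T)$. The restriction to integer points arises when $f$ is computed by a simulation whose inputs count machines, panels or servers [11, 20].

Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky [3] designed Discrete Hit-and-Run (DHR) for such problems. Their model was Smith's Hit-and-Run [19], which samples log-concave distributions from any interior starting point [14] and yields polynomial-time Simulated Annealing (SA) for continuous convex programs [9]. Their polynomial bound for Boltzmann distributions, however, requires the whole range of $f$ to be $O(\log n)$. Variants of DHR are developed in [15]. It is natural to ask (i) what DHR achieves on convex objectives, where its continuous model succeeds, and (ii) whether another algorithm with the same oracle can do substantially better.

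Assume that $f$ is convex and 1-Lipschitz in the $l_1$ norm. If fractional evaluations were allowed, we could solve the continuous problem and round, reaching error $n$ in polynomial time. On the lattice, $f$ can have local minima far from the optimum, and it can vary by $n$ across a single unit cell. Comparing the lattice with the continuum cell by cell, in the manner of Applegate and Kannan [1] and Frieze, Kannan and Polson [7], therefore costs a factor $\exp(O(n/T))$. The same factor appears if rounding is treated as noise in the analysis of Belloni et al. [4].

Other approaches concern different settings. Larson et al. [11] give a finitely convergent exact method for our oracle model. Zhang, Zheng and Lavaei [20] obtain polynomial bounds under the stronger assumption of $L^\natural$-convexity. The information complexity bounds of Basu et al. [2] concern oracles based on first-order information.

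We answer both questions up to constant factors. From any starting point, DHR at temperature $T\ge1$ reaches error $6nT$ within $\mathrm{poly}(n,L)\exp(2n/T^2)$ steps, even under a weaker Euclidean Lipschitz condition (Theorem 4.1). Under the $l_1$ condition, the exponential factor disappears once $T\ge\sqrt L/2$ (Theorem 4.3). A lower bound for all algorithms then gives our main result, Theorem 6.3. On a cube, the best error attainable with $q$ evaluations is

$$\Theta\Big(n\,\min\big\{\sqrt L,\ \sqrt{n/\log q}\big\}\Big),$$

and DHR attains it. Here $q$ must exceed a fixed polynomial in $n$ and $L$, and the minimum must be at least 40. For sampling on a cube with $1\le T\le L$, we show that DHR has the optimal exponent $n/T^2$, up to a constant factor (Corollary 6.5).

The exponent improves from $n/T$ to $n/T^2$ because rounding errors cancel. We route probability to a minimizer along randomly rounded straight lines. A single tangent plane of $f$ then controls all the flow through a given edge. Randomized rounding was used to sample lattice points by Kannan and Vempala [10], who have access to the continuous body, and nearly straight lattice paths were used by Morris and Sinclair [16]. Our mixing bound uses continuous isoperimetry as in [1, 7], with a summation by parts in place of the cell-by-cell comparison. Our lower bounds hide a random sign vector, a device familiar from [6, 17]. Here the vector is hidden in an exactly convex function, using the freedom that the lattice leaves in its slopes.

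Section 2 fixes the model and recalls DHR, and Section 3 collects conductance estimates. Sections 4 and 5 bound the hitting and mixing times of DHR. Section 6 proves the lower bounds and deduces optimality. Section 7 lists what remains open.

## 2 Discrete Hit-and-Run for Convex Objectives

Let $H=\prod_{i=1}^n\{0,\dots,L_i-1\}$ with all $L_i\ge2$, and put $L=\max_iL_i$ and $L_*=\min_iL_i$. We call $H$ a *cube* if $L=L_*$. We use two classes of convex functions $f:R^n\to R$:

$$\mathcal F_1:\ |f(x)-f(y)|\le\|x-y\|_1,\qquad \mathcal F_2:\ |f(x)-f(y)|\le\sqrt n\,\|x-y\|_2 .$$

Note that $\mathcal F_1\subseteq\mathcal F_2$. We write $f^*=\min_Hf$.

An *algorithm with $q$ evaluations* chooses at most $q$ points of $H$, adaptively and possibly at random. It receives the exact function values there and outputs a point of $H$. Its computation is otherwise unrestricted. Logarithms are natural, and all implied constants are absolute.

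Let $V:H\to R$, let $w=e^{-V}$, and let $\pi$ be the distribution on $H$ proportional to $w$. *Temperature $T$* means $V=(f-f^*)/T$; the chain below uses only differences of $V$, so it does not need to know $f^*$. We always use the lazy version of DHR, as does the analysis in [3].

**One step of DHR from $x\in H$**

1. With probability $1/2$, stay at $x$. Otherwise continue.
2. Run two independent simple random walks from $x$ until they leave $H$. Join them at $x$ to form one path, the Biwalk.
3. Choose a position on the Biwalk uniformly, and let $z$ be the point in that position.
4. Move to $z$ with probability $\min\{1,w(z)/w(x)\}$.

Each step uses at most one new evaluation. Let $Q(x,z)$ be the probability that steps 2 and 3 produce $z$. We need two facts from [3, Theorem 2.1 and Corollary 2.6]. The matrix $Q$ is symmetric, and

$$Q(x,z)\ge\frac1{8n^2L^2}\qquad\text{whenever }x,z\in H,\ \|x-z\|_1=1. \tag{1}$$

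No other property of the Biwalk is used. Our upper bounds therefore apply to every symmetric candidate generator satisfying (1), including the nearest neighbor walk.

## 3 Review of Conductance Bounds

For $A\subseteq H$, let $w(A)=\sum_{x\in A}w(x)$. A *cut edge* of $A$ is a pair of nearest neighbors $y\in A$ and $z\in H\setminus A$. Define

$$\partial(A)=\sum_{\text{cut edges }(y,z)}\min\{w(y),w(z)\}.$$

The next proposition specializes the standard Cheeger inequalities [12, 18] to DHR.

**Proposition 3.1.** *Suppose $\max_HV-\min_HV\le nL$. Let $\phi>0$, $0<\epsilon\le1/2$, and*

$$k\ge512\,n^4L^4\phi^{-2}\big(2nL+\log(1/\epsilon)\big).$$

*The following hold for DHR from any initial state.*

1. *If $\partial(A)\ge\phi\,w(A)$ whenever $w(A)\le w(H)/2$, then the distribution after $k$ steps is within variation distance $\epsilon$ of $\pi$.*
2. *If $\Omega\subset H$ and $\partial(A)\ge\phi\,w(A)$ for all $A\subseteq\Omega$, then the chain visits $H\setminus\Omega$ within $k$ steps with probability at least $1-\epsilon$.*

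*Proof.* Let $P$ be the transition matrix, and put $\Phi=\phi/(16n^2L^2)$. The chain is reversible, and laziness makes its spectrum nonnegative. By (1), every set $A$ in question satisfies
$$\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)\ge\Phi\,\pi(A).$$
Also $\log(1/\pi(x))\le n\log L+nL\le2nL$ for all $x$.

A lazy reversible chain with conductance at least $\Phi$ is within $\epsilon$ of stationarity after $2\Phi^{-2}\log(1/(\epsilon\pi(x)))$ steps from $x$ [18]. This gives part 1.

For part 2, let $u$ vanish outside $\Omega$, and let $\mathcal E(u)=\frac12\sum_{x,y}\pi(x)P(x,y)(u(x)-u(y))^2$. Integrating over the level sets of $u^2$ and applying Cauchy–Schwarz, we get
$$\Phi\|u\|_\pi^2\le\tfrac12\sum_{x,y}\pi(x)P(x,y)\,|u(x)^2-u(y)^2|\le\sqrt{2\mathcal E(u)}\,\|u\|_\pi .$$
Hence the restriction $P_\Omega$ of $P$ to $\Omega$ has norm at most $1-\Phi^2/2$. The probability of remaining in $\Omega$ for $k$ steps from $x\in\Omega$ is
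$$(P_\Omega^k1)(x)\le\pi(x)^{-1/2}e^{-k\Phi^2/2}\le\epsilon.\qquad\square$$

The assumption on the range of $V$ holds whenever $f\in\mathcal F_2$ and $T\ge1$.

We also use the isoperimetric inequality for log-concave functions [5, 13]. Let $F$ be log-concave on a convex body $K$ of diameter $\Delta$. If $K_1,K_2,K_3$ is a measurable partition of $K$ with $\mathrm{dist}(K_1,K_2)\ge t$, then
$$\int_{K_3}F\ge\frac{2t}{\Delta}\min\Big\{\int_{K_1}F,\int_{K_2}F\Big\}.$$
Suppose now that $F$ is continuous and that $K$ is a box divided into two unions of unit cubes, $K'$ and $K''$, with interface $\Sigma$. Taking $K_3$ to be the $t/2$-neighborhood of $\Sigma$ in $K$ and letting $t\to0$ gives

$$\int_\Sigma F\ge\frac2\Delta\min\Big\{\int_{K'}F,\int_{K''}F\Big\}. \tag{2}$$

## 4 DHR Hitting Time When $f$ is Convex

Throughout this section, we translate $H$ so that $f$ attains its minimum over $H$ at the origin. Thus $V(0)=0$. The points with error greater than $6nT$ form the set
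$$\Omega=\{x\in H:V(x)>6n\}.$$

### 4.1 Temperatures $T\ge1$

**Theorem 4.1.** *Let $f\in\mathcal F_2$, $T\ge1$ and $0<\epsilon\le1/2$. From any initial state, with probability at least $1-\epsilon$, DHR at temperature $T$ visits a point of error at most $6nT$ within*
$$O\big(n^5L^9\,e^{2n/T^2}\log(1/\epsilon)\big)$$
*steps.*

We first estimate the effect of contracting and then rounding a single coordinate. Let $h(z)=\max\{1-|z|,0\}$. If $U$ is uniform on $[0,1)$, then $h(a-y)$ is the probability that $\lfloor a+U\rfloor$ equals the integer $y$.

**Lemma 4.2.** *Let $0<s\le1$ and $r=1/s-1$. For all real $y$ and $g$,*
$$\sum_{j\in Z}h(sj-y)\,e^{-g(sj-y)}\le(1+5r)\cosh g\le e^{5r+g^2/2}.$$

*Proof.* For $|z|\le1$, convexity gives $e^{-gz}\le\frac{1+z}2e^{-g}+\frac{1-z}2e^{g}$. By reflection, it therefore suffices to show that $\psi(z)=(1+z)h(z)$ has sum at most $1+5r$ over every arithmetic progression with difference $s$.

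The function $\psi$ equals $(1+z)^2$ on $[-1,0]$, equals $1-z^2$ on $[0,1]$, and vanishes elsewhere. Let $a$ be the point of the progression in $[0,s)$. Then
$$\psi(a)+\psi(a-s)=1+(1-s)(2a+1-s)\le1+2(1-s).$$
At most $1/s$ further points lie in $[s,1)$, and each contributes at most $2(1-s)$. At most $1/s$ lie in $(-1,-s)$, and each contributes at most $1-s$. The total is at most $1+2(1-s)+3r\le1+5r$. $\square$

**Proof of Theorem 4.1.** The function $V$ is $\lambda$-Lipschitz in the Euclidean norm, with $\lambda=\sqrt n/T$. Let $U$ be uniform on $[0,1)^n$. For $x\in H$, define
$$\gamma_x(s)=\lfloor sx+U\rfloor,\qquad 0\le s\le1,$$
where the floor is taken in each coordinate. As $s$ decreases from 1 to 0, the $i$th coordinate moves monotonically from $x_i$ to 0. Almost surely, no two coordinates move at the same time. So $\gamma_x$ traces a nearest neighbor path in $H$ from $x$ to the origin.

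Fix $A\subseteq\Omega$. Since $0\notin A$, every path that starts in $A$ traverses a cut edge. Hence

$$w(A)\le\sum_{\text{cut edges }(y,z)}F(y,z),\qquad F(y,z)=\sum_{x\in H}w(x)\Pr(\gamma_x\text{ steps from }y\text{ to }z). \tag{3}$$

Fix a cut edge $(y,z)$ in direction $i$, and let $c=\max\{y_i,z_i\}$. The path $\gamma_x$ can traverse this edge only if $x_i\ne0$, and only at time $s=(c-U_i)/x_i$. This time has density $|x_i|\le L$ on an interval where $|sx_i-y_i|\le1$. It is also independent of the other coordinates of $U$. Therefore

$$F(y,z)\le L\int_0^1\sum_{x\in H}w(x)\,\mathbf 1\{|sx_i-y_i|\le1\}\prod_{j\ne i}h(sx_j-y_j)\,ds. \tag{4}$$

Every nonzero term has $\|sx-y\|_\infty\le1$. Since $y\in\Omega$ and $T\ge1$, for such a term
$$V(sx)\ge V(y)-\lambda\sqrt n\ge5n.$$
Let $g$ be a subgradient of $V$ at $y$, so that $\|g\|_2\le\lambda$. Convexity and $V(0)=0$ give $V(sx)\le sV(x)$. With $r=1/s-1$, it follows that

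$$V(x)\ge V(sx)+rV(sx)\ge V(y)+\langle g,sx-y\rangle+5rn. \tag{5}$$

After substituting (5), the sum in (4) factors over the coordinates. Coordinate $i$ contributes at most $Le^\lambda$. By Lemma 4.2, the other coordinates together contribute at most $e^{5rn+\lambda^2/2}$. The factors $e^{-5rn}$ and $e^{5rn}$ cancel, so
$$F(y,z)\le L^2e^{\lambda+\lambda^2/2}\,w(y)\le L^2e^{2\lambda+\lambda^2/2}\min\{w(y),w(z)\}.$$
Since $2\lambda\le2+\lambda^2/2$, inequality (3) gives $\partial(A)\ge L^{-2}e^{-2-\lambda^2}w(A)$. Part 2 of Proposition 3.1 now yields the theorem. $\square$

### 4.2 Temperatures $T\ge\sqrt L/2$

At these temperatures DHR descends in polynomial time, although Theorem 6.4 will show that it can still need exponential time to mix.

**Theorem 4.3.** *Let $f\in\mathcal F_1$, $T\ge\max\{1,\sqrt L/2\}$ and $0<\epsilon\le1/2$. From any initial state, with probability at least $1-\epsilon$, DHR at temperature $T$ visits a point of error at most $6nT$ within $O(n^3L^7\log(1/\epsilon))$ steps.*

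*Proof.* Fix $A\subseteq\Omega$, and choose a subgradient $g(x)$ of $V$ at each $x\in H$. Then $|g_i(x)|\le1/T\le1$ and

$$V(x)\le\sum_ix_i\,g_i(x). \tag{6}$$

Consider a line of $H$ in direction $i$. Let $x^1,\dots,x^J$ be its points whose $i$th coordinates are $1,\dots,J$, with $x^J$ on the boundary of $H$. Put $a_j=w(x^j)\mathbf 1_A(x^j)$ and $a_{J+1}=0$.

For $j<J$, let $d=V(x^{j+1})-V(x^j)$, so that $|d|\le1/T\le1$. Then
$$g_i(x^j)\le d\le1-e^{-d}+T^{-2}.$$
Moreover $a_je^{-d}=w(x^{j+1})\mathbf 1_A(x^j)$, which equals $a_{j+1}$ unless $x^j$ and $x^{j+1}$ form a cut edge. Hence
$$a_j\,g_i(x^j)\le a_j-a_{j+1}+T^{-2}a_j+e\,\kappa_j,$$
where $\kappa_j=\min\{w(x^j),w(x^{j+1})\}$ for a cut edge and $\kappa_j=0$ otherwise. This inequality also holds for $j=J$ with $\kappa_J=0$, because $g_i(x^J)\le1$.

Multiply by $j\le L$ and sum. Since $\sum_jj(a_j-a_{j+1})=\sum_ja_j$, we obtain
$$\sum_jj\,a_j\,g_i(x^j)\le(1+L/T^2)\sum_ja_j+eL\sum_j\kappa_j.$$
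The negative half of the line is treated in the same way after reflection. Summing over all lines and directions and using (6), we get
$$6n\,w(A)\le\sum_{x\in A}w(x)V(x)\le n(1+L/T^2)\,w(A)+eL\,\partial(A).$$
As $L/T^2\le4$, this gives $\partial(A)\ge n\,w(A)/(eL)$. Apply part 2 of Proposition 3.1. $\square$

Theorem 4.3 does not extend to $\mathcal F_2$. On a cube, consider
$$f(x)=\tfrac{\sqrt n}4\big(\max_ix_i-\min_ix_i\big)+\tfrac12\sum_ix_i,$$
and start at the top corner, where the error is $n(L-1)/2$. Every other point within $l_1$ distance $\sqrt n/4$ has a value that is larger by at least $\sqrt n/8$. While a walk of the Biwalk remains within this distance, each of its steps leaves $H$ with probability at least $1/4$. So DHR moves with probability at most $e^{-\sqrt n/(8T)}+2(3/4)^{\sqrt n/4}$ per step.

## 5 DHR Mixing Time When $f$ is Convex

For sampling we allow each variable its own sensitivity. Given $b\in(0,1]^n$, let $\mathcal V(b)$ be the class of convex functions $V:R^n\to R$ with
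$$|V(x)-V(y)|\le\sum_ib_i|x_i-y_i|.$$

**Theorem 5.1.** *Let $V\in\mathcal V(b)$, $B=\sum_ib_i\max\{b_i,1/L_i\}$ and $0<\epsilon\le1/2$. From any initial state, DHR is within variation distance $\epsilon$ of $\pi$ after $O(n^6L^7e^{2B}\log(1/\epsilon))$ steps.*

Let $\mu(A)$ be the integral of $e^{-V}$ over the union of the unit cubes centered at the points of $A$. For a single point, $\mu$ can be much smaller than $w$. The following lemma limits this loss for any set with small boundary.

**Lemma 5.2.** *If $A\subseteq H$ and $\partial(A)\le w(A)$, then $\mu(A)\ge e^{-3B/4-e/4}\,w(A)$.*

*Proof.* Let $U$ be uniform on $[-1/2,1/2]^n$, and put $\Gamma(x)=EV(x+U)-V(x)$. With $e_1,\dots,e_n$ the unit vectors, define
$$V_i(x)=EV(x+U_1e_1+\dots+U_{i-1}e_{i-1}).$$
Each $V_i$ belongs to $\mathcal V(b)$. By convexity and $E\max\{U_i,0\}=1/8$,
$$\Gamma(x)=\sum_i\big[EV_i(x+U_ie_i)-V_i(x)\big]\le\frac18\sum_i\big[V_i(x+e_i)-2V_i(x)+V_i(x-e_i)\big].$$
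Let $a=w\mathbf 1_A$, extended by zero to $Z^n$. Summation by parts gives

$$\sum_xa(x)\Gamma(x)\le\sum_i\frac{b_i}8\sum_{x\in Z^n}|a(x+e_i)-a(x)|. \tag{7}$$

Consider a line of $H$ in direction $i$. Let $M$ be the sum of $a$ on this line, let $\kappa$ be the contribution of its edges to $\partial(A)$, and let $I$ be the variation of $a$ along its edges. An edge with both ends in $A$ contributes to $I$ at most $b_i$ times its larger weight. A cut edge contributes at most $e$ times its smaller weight. Thus $I\le2b_iM+e\kappa$.

Some value of $a$ on the line is at most $M/L_i$, so the two end values sum to at most $I+2M/L_i$. The line therefore contributes at most
$$2I+2M/L_i\le(4b_i+2/L_i)M+2e\kappa$$
to the inner sum in (7). Summing over lines and directions, we get
$$\sum_xa(x)\Gamma(x)\le\tfrac34B\,w(A)+\tfrac e4\,\partial(A)\le\big(\tfrac34B+\tfrac e4\big)w(A).$$
Two applications of Jensen's inequality now give
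$$\mu(A)\ge\sum_xa(x)e^{-\Gamma(x)}\ge e^{-3B/4-e/4}\,w(A).\qquad\square$$

**Proof of Theorem 5.1.** Let $w(A)\le w(H)/2$. We claim that

$$\partial(A)\ge\frac{e^{-B}}{2\sqrt n\,L}\,w(A). \tag{8}$$

We may assume $\partial(A)\le w(A)$. Since $\partial(H\setminus A)=\partial(A)$, Lemma 5.2 then applies to both $A$ and its complement. Hence
$$\min\{\mu(A),\mu(H\setminus A)\}\ge e^{-3B/4-e/4}\,w(A).$$

The interface between the two unions of cubes has one facet for each cut edge $(y,z)$. Suppose this edge has direction $i$, and let $g$ be a subgradient of $V$ at $y$. The tangent plane at $y$ bounds the integral of $e^{-V}$ over the facet by
$$w(y)\,e^{|g_i|/2}\prod_{j\ne i}Ee^{-g_jU_j}\le w(y)\,e^{1/2+B/24}.$$
Here we used $Ee^{tU_j}\le e^{t^2/24}$ and $|g_j|\le b_j$. The same bound holds with $w(z)$ in place of $w(y)$.

Apply (2) to $K=H+[-1/2,1/2]^n$, whose diameter is at most $\sqrt nL$. We obtain
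$$e^{1/2+B/24}\,\partial(A)\ge\frac2{\sqrt n\,L}\,e^{-3B/4-e/4}\,w(A),$$
which implies (8). Part 1 of Proposition 3.1 finishes the proof. $\square$

Taking $b_i=1/T$ gives the following.

**Corollary 5.3.** *Let $f\in\mathcal F_1$, $1\le T\le L_*$ and $0<\epsilon\le1/2$. From any initial state, DHR is within variation distance $\epsilon$ of the Boltzmann distribution after $O(n^6L^7e^{2n/T^2}\log(1/\epsilon))$ steps.*

In this range, mixing is polynomial once $T\ge\sqrt{n/\log n}$, although $f$ may then vary by order $nL$. Adding an arbitrary function with range $O(\log n)$ to $V$ changes each ratio $\partial(A)/w(A)$ by at most a polynomial factor. So perturbations of the size allowed in [3, Corollary 5.2] can be added to a convex objective at polynomial cost.

## 6 Lower Bounds When the Algorithm is Arbitrary

Throughout this section, $\sigma$ is uniform on $\{-1,1\}^n$. We use Hoeffding's inequality in the form
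$$\Pr\Big(\sum_i\beta_i\sigma_i>t\Big)\le\exp\Big(-t^2\Big/2\sum_i\beta_i^2\Big),\qquad t>0.$$

**Lemma 6.1.** *Let $f_0$ and $f_\sigma$ be functions on $H$ that agree outside a set $N_\sigma$. Suppose $\Pr(x\in N_\sigma)\le p$ for every fixed $x\in H$. Then for every algorithm with $q$ evaluations, there is a $\sigma$ such that the output on $f_\sigma$ lies in $N_\sigma$ with probability at most $(q+1)p$.*

*Proof.* Fix the random choices of the algorithm and run it on $f_0$. Its queries and output are at most $q+1$ points that do not depend on $\sigma$. With probability at least $1-(q+1)p$, none of them lies in $N_\sigma$, and then the run on $f_\sigma$ is identical. Average over the random choices. $\square$

Both constructions start from the Huber function of integer width $m\ge1$,
$$u_m(t)=\begin{cases}t^2/(2m),&|t|\le m,\\ |t|-m/2,&|t|\ge m.\end{cases}$$
Its derivative is $c_m(t)=\max\{-1,\min\{t/m,1\}\}$.

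### 6.1 Optimization

**Theorem 6.2.** *Let $1\le\delta\le\sqrt{L_*}/8$. Suppose an algorithm with $q$ evaluations has error at most $\delta n$ with probability at least $1/2$ for every $f\in\mathcal F_1$. Then*
$$2(q+1)\ge\exp\big(n/(800\delta^2)\big).$$

*Proof.* Let $m=\lfloor4\delta\rfloor+1\le5\delta$. Since $2m^2+1\le L_*$, we may translate $H$ so that it contains $\{-m^2,\dots,m^2\}^n$. Let $f_0(x)=\sum_iu_m(x_i)$, which is nonnegative.

For an integer $j$ and a sign $\tau$, put
$$g(j,\tau)=\begin{cases}j/m-\tau/(2m),&|j|<m,\\ \operatorname{sign}(j),&|j|\ge m.\end{cases}$$
In the first case, $g(j,\tau)$ is one of $u_m(j)-u_m(j-1)$ and $u_m(j+1)-u_m(j)$. In the second case it is $c_m(j)$. Hence $|g(j,\tau)|\le1$, and
$$u_m(z)\ge u_m(j)+g(j,\tau)(z-j)\qquad\text{for all integers }z.$$
For each $x\in H$, the affine function
$$\ell_{x,\sigma}(z)=f_0(x)+\sum_ig(x_i,\sigma_i)(z_i-x_i)$$
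is therefore at most $f_0$ on $H$, with equality at $x$.

At the point $m^2\sigma\in H$, we have $\ell_{x,\sigma}(m^2\sigma)=\sum_i(\alpha_i+\beta_i\sigma_i)$, where
$$(\alpha_i,\beta_i)=\begin{cases}\Big(-\dfrac m2-\dfrac{x_i^2}{2m},\ \ mx_i+\dfrac{x_i}{2m}\Big),&|x_i|<m,\\[2mm] \Big(-\dfrac m2,\ \ m^2\operatorname{sign}(x_i)\Big),&|x_i|\ge m.\end{cases}$$
In both cases $\alpha_i\le-m/2$ and $|\beta_i|\le m^2$. Let
$$N_\sigma=\{x\in H:\ell_{x,\sigma}(m^2\sigma)>-nm/4\}.$$
Hoeffding's inequality gives $\Pr(x\in N_\sigma)\le\exp(-n/(32m^2))$ for each $x$.

Now define
$$f_\sigma(z)=\max\Big\{-\frac{nm}4,\ \max_{x\in H\setminus N_\sigma}\ell_{x,\sigma}(z)\Big\}.$$
This function belongs to $\mathcal F_1$, agrees with $f_0$ on $H\setminus N_\sigma$, and equals $-nm/4$ at $m^2\sigma$. Every point of $H\setminus N_\sigma$ thus has error at least $nm/4>\delta n$. By Lemma 6.1,
$$(q+1)\exp\big(-n/(32m^2)\big)\ge1/2,$$
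and $m\le5\delta$ gives the claim. $\square$

We can now state the main result. As an optimization algorithm, DHR outputs the best point it has visited.

**Theorem 6.3.** *There is an absolute constant $C$ with the following property. Let $H$ be a cube, let $q\ge Cn^{10}L^{18}$, and suppose that*
$$D=\min\big\{\sqrt L,\ \sqrt{n/\log q}\big\}\ge40 .$$

1. *For every $f\in\mathcal F_1$ and every initial state, DHR at temperature $2D$ with $q$ evaluations has error at most $12nD$ with probability at least $1/2$. If $n/\log q\le L$, this holds for every $f\in\mathcal F_2$.*
2. *No algorithm with $q$ evaluations has error at most $nD/40$ with probability at least $1/2$ for every $f\in\mathcal F_1$.*

*Proof.* Put $T=2D$. If $D=\sqrt{n/\log q}$, then $e^{2n/T^2}=\sqrt q$, and Theorem 4.1 requires $O(n^5L^9\sqrt q)$ steps. If $D=\sqrt L$, then Theorem 4.3 requires $O(n^3L^7)$ steps. Both numbers are less than $q$ when $C$ is large enough, which proves part 1.

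For part 2, apply Theorem 6.2 with $\delta=D/40$. An algorithm as described would satisfy $2(q+1)\ge e^{2n/D^2}\ge q^2$, which fails for $q\ge3$. $\square$

The budget need not be known in advance. Run SA in stages of $q=2,4,8,\dots$ evaluations, each at the temperature $2D$ that corresponds to its own length. Part 1 holds from every initial state, so it applies to each stage in the range of the theorem. The earlier stages at most double the cost. Once $\log k\ge n/L$, the temperature at step $k$ is of order $\sqrt{n/\log k}$. For comparison, the classical schedules for convergence to an exact optimum decrease like $1/\log k$ [8].

### 6.2 Sampling

**Theorem 6.4.** *Let $b\in(0,1]^n$ and $\beta=\sum_ib_i^2$. Suppose that for every $V\in\mathcal V(b)$, an algorithm with $q$ evaluations of $V$ produces an output within variation distance $1/2$ of $\pi$. Then*
$$2(q+2)\ge\exp(10^{-6}\beta).$$

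*Proof.* Let $m_i=\min\{\lfloor1/b_i\rfloor,L_i-1\}$ and $V_0(x)=\sum_ib_iu_{m_i}(x_i)$. Let $X$ have the product distribution on $H$ proportional to $e^{-V_0}$. Write $\bar c_i=Ec_{m_i}(X_i)$, and define
$$Y_\sigma(x)=\sum_i\sigma_ib_i\big(c_{m_i}(x_i)-\bar c_i\big),\qquad\eta=\beta/600,$$
$$V_\sigma(x)=V_0(x)-\tfrac12\max\{Y_\sigma(x)-\eta,0\}\qquad(x\in H).$$

We first show that $V_\sigma$ extends to a member of $\mathcal V(b)$. The function $c_m$ is nondecreasing and $1/m$-Lipschitz, and its values at integers are multiples of $1/m$. So for integers $j$ and $z$,
$$u_m(z)-u_m(j)-c_m(j)(z-j)\ge\frac m2\big(c_m(z)-c_m(j)\big)^2\ge\frac12\big|c_m(z)-c_m(j)\big|.$$
On the other hand, $|Y_\sigma(z)-Y_\sigma(x)|\le\sum_ib_i|c_{m_i}(z_i)-c_{m_i}(x_i)|$. Together these give
$$V_\sigma(z)\ge V_\sigma(x)+\sum_ib_ic_{m_i}(x_i)(z_i-x_i)\qquad\text{for all }x,z\in H.$$
The maximum over $x\in H$ of the affine functions on the right is the required extension.

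Let $N_\sigma=\{x\in H:Y_\sigma(x)>\eta\}$ and $p=\exp(-10^{-6}\beta)$. Then $V_\sigma=V_0$ outside $N_\sigma$. Since $0\le c_{m_i}(x_i)\le1$ on $H$, Hoeffding's inequality gives
$$\Pr(x\in N_\sigma)\le e^{-\eta^2/(2\beta)}\le p.$$

We next show that $N_\sigma$ carries most of the target distribution. Each value $j\in\{0,\dots,m_i\}$ of $X_i$ has weight $e^{-b_iu_{m_i}(j)}\in[1/2,1]$. Larger values exist only if $m_i=\lfloor1/b_i\rfloor$, and their total weight is then at most $1/b_i\le m_i+1$. Thus each of $0,\dots,m_i$ has probability at least $1/(4(m_i+1))$. The uniform distribution on $\{0,1/m_i,\dots,1\}$ has variance at least $1/12$, so
$$\operatorname{Var}c_{m_i}(X_i)\ge1/48.$$
Using $e^t\ge1+t+t^2/3$ for $|t|\le1$, we obtain, for every $\sigma$,
$$Ee^{Y_\sigma(X)/2}\ge\prod_i\big(1+b_i^2/576\big)\ge e^{\beta/600}.$$
Consequently
$$\frac{\sum_He^{-V_\sigma}}{\sum_He^{-V_0}}\ge e^{-\eta/2}\,Ee^{Y_\sigma(X)/2}\ge e^{\beta/1200}.$$
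The target distribution for $V_\sigma$ therefore gives $H\setminus N_\sigma$ probability at most $e^{-\beta/1200}\le p$.

By Lemma 6.1, there is a $\sigma$ for which the output lies in $N_\sigma$ with probability at most $(q+1)p$. For this $\sigma$, the variation distance is at least $1-(q+2)p$. Hence $(q+2)p\ge1/2$. $\square$

If $b_i\ge1/L_i$ for all $i$, the exponent $B$ of Theorem 5.1 equals $\beta$. The two theorems then combine as follows.

**Corollary 6.5.** *There is an absolute constant $C$ with the following property. Let $1/L_i\le b_i\le1$ for all $i$ and $0<\epsilon\le1/2$. Suppose some algorithm with $q$ evaluations samples within variation distance $1/2$ for every $V\in\mathcal V(b)$. Then for every such $V$ and every initial state, DHR is within variation distance $\epsilon$ of $\pi$ after $O(n^6L^7(q+2)^C\log(1/\epsilon))$ steps. In particular, this applies to the Boltzmann distributions of $\mathcal F_1$ at each temperature $1\le T\le L_*$.*

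## 7 Conclusions

For $l_1$-Lipschitz convex objectives on an integer cube, DHR attains the best possible order of error throughout the range of budgets in Theorem 6.3. For $1\le T\le L$, it also samples with the best possible exponent, up to a constant factor. The upper bounds use only nearest neighbor moves, so long-range candidate generators cannot improve these worst-case orders.

Several questions remain open. The constants in the upper and lower bounds are far apart, and we have not optimized the polynomial factors. The sampling bounds do not match when $T$ is much larger than $L$, and the mixing bound is proved only under coordinatewise Lipschitz conditions. Finally, a rounded line can leave a general convex feasible set, so constraints given by a membership oracle will need a further idea.
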